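# Worst-Case Precision and Proximal Iteration Counts for the LP Bound of the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adams–Johnson linear program for a quadratic assignment problem of order $n$ has $m\sim 2n^3$ rows. For every $n\ge512$, we construct symmetric flows and metric distances, all polynomially bounded integers, for which its optimal value has fractional part $2^{-\Theta(m)}$. We also study the proximal iteration used with the Dual Active Set Algorithm, with fixed regularization parameters, exact subproblems, and zero initial shifts. In the worst case over data with polynomially bounded entries and common denominator, it needs $2^{\Theta(m)}$ steps to come within a distance of order $1/n$ of a solution.

## 1 Introduction

In [6] Hager applies an iterative Dual Active Set Algorithm (DASA), inside a proximal regularization, to the linear programs (LPs) that give lower bounds for the quadratic assignment problem [1, 13]. On the Nugent test problems he observes steady convergence, with running time growing roughly like $m^{2.2}$, where $m$ is the number of rows. These LPs are very special. The constraints depend only on the order $n$, and the cost is the product of a flow and a distance. One might hope that this structure guarantees the observed behavior.

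We show that it does not. For a number $\ell=\Theta(m)=\Theta(n^3)$, we obtain three results.

- With polynomially bounded integer data, the LP bound can exceed an integer by exactly $2^{-\ell}$ (Theorem 5.1). The bound then has $\Theta(n^3)$ binary digits, although the instance has only $O(n^2\log n)$.
- For some free sets, the regularized matrix in a DASA subproblem yields an approximate projection only when the regularization is $2^{-\Omega(m)}$ (Theorem 5.2).
- With steps prescribed in advance and a polynomially bounded start and metric, a proximal iteration can need a total stepsize exceeding $2^\ell$ to locate the assignment variables with error below $1/n$, their average value (Theorem 6.1). This also covers the primal-dual hybrid gradient method (PDHG) with prescribed restarts.

Upper bounds show that the exponent $\Theta(m)$ is sharp in the first two results, and in the third for the ordinary proximal iteration.

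Proximal iterations converge linearly on LPs [11, 14], as does restarted PDHG [2], at a rate governed by an error bound constant. For totally unimodular matrices, Hinder [8] bounds the iteration count by a polynomial in the dimensions and the magnitude of the data. The lower bounds in [2] use specially chosen matrices, whereas our matrix is fixed.

The closest constructions that we know encode arbitrary LPs in transportation polytopes [3], local marginal polytopes [12], or two-commodity flows [4]. Encoding every system of $s$ bits takes $\Omega(s)$ bits, so a direct use of that approach here would stop at $O(n^2\log n)$ digits. We reach $\Theta(n^3)$ by running a chain of length $\Theta(n^2)$ through the product of two graphs of size $O(n)$, and then composing $\Theta(n)$ copies of the chain.

Three ingredients are borrowed. Repeated halving by equations with unit coefficients is standard in such reductions. Our boxes are versions of the trades used for Latin squares and stochastic arrays (see [10, 15]). Expanding a squared mismatch into a product of a flow and a distance is familiar from graph matching.

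## 2 The LP and an upper bound

We write $i,j$ for facilities and $a,b$ for locations, and call $(i,a)$ a *cell*. There is a variable $x_{ia}$ for each cell, and a single variable $y_{ia,jb}=y_{jb,ia}$ for each pair of cells with $i\ne j$ and $a\ne b$. The equations are

$$\sum_a x_{ia}=1,\qquad \sum_i x_{ia}=1, \tag{2.1}$$

$$\sum_{b\ne a}y_{ia,jb}-x_{ia}=0\quad(j\ne i), \tag{2.2}$$

$$\sum_{j\ne i}y_{ia,jb}-x_{ia}=0\quad(b\ne a). \tag{2.3}$$

With $\mathbf z=(\mathbf x,\mathbf y)$, the LP is

$$\min\ \mathbf c^{\mathsf T}\mathbf z\quad\text{subject to}\quad \mathbf{Az}=\mathbf b,\quad \mathbf z\ge\mathbf 0 .$$

It has $m=2n^2(n-1)+2n$ rows. An *instance* consists of symmetric flows $f_{ij}$ and distances $d_{ab}$ with zero diagonals. The cost of $y_{ia,jb}$ is $2f_{ij}d_{ab}$, and the cost of $x_{ia}$ is zero.

**Proposition 2.1** *For $n\ge2$, every minor of $[\mathbf A\ \mathbf b]$ has magnitude at most $4^m$. If $\mathbf c$ is integral, the optimal value has denominator at most $4^m$. For every column set $F$, each positive eigenvalue of $\mathbf A_F\mathbf A_F^{\mathsf T}$ is at least $(m4^m)^{-2}$.*

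**Proof** The $y$ columns have norm 2, and the other $n^2+1$ columns have norm $\sqrt{2n}$. Hadamard's inequality bounds each minor by $2^m(2n)^{(n^2+1)/2}\le4^m$. Cramer's rule gives the second claim.

If $J\subset F$ is a column basis of $\mathbf A_F$, then $\mathbf A_F\mathbf A_F^{\mathsf T}\succeq\mathbf A_J\mathbf A_J^{\mathsf T}$, and the two matrices have the same range. Moreover, $\mathbf A_J$ has a nonsingular submatrix of order $|J|$, whose inverse has norm at most $m4^m$. This gives the third claim. □

## 3 Faces exposed by flows and distances

A *pattern* of order $N$ consists of

- a list of cells;
- a color for each unordered pair of facilities and each unordered pair of locations, with at most $N$ colors in all;
- a set of marked pairs.

We call $y_{ia,jb}$ a *conflict* if $\{i,j\}$ and $\{a,b\}$ have different colors, or if both are marked. A variable is *forbidden* if it is a conflict or involves an unlisted cell. A *solution* of the pattern is a nonnegative solution of (2.1)–(2.3) in which the forbidden variables vanish.

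A linear equation is *derivable* if it is a linear combination, with polynomially bounded coefficients, of (2.1)–(2.3) and the equations that set the forbidden variables to zero. Polynomial bounds are in terms of the order, and their exponents in Sections 3–5 are absolute constants.

**Lemma 3.1** *Let $N\ge2$ and $n\ge2N$. A pattern of order $N$ extends to a pattern of order $n$, with forbidden set $B$, so that solutions extend to solutions and derivable equations remain derivable. Moreover, there is an instance of order $n$, with nonnegative integer data of size $O(n)$, having the following properties.*

(a) *Its cost is $\mathbf c=\mathbf A^{\mathsf T}\boldsymbol\lambda_0+\mathbf c_0$, where $\boldsymbol\lambda_0$ is polynomially bounded, $\mathbf b^{\mathsf T}\boldsymbol\lambda_0$ is an integer, and $\mathbf c_0$ is zero outside $B$ and at least $1/(8n)$ on $B$.*

(b) *For each originally listed cell $(i,a)$, there is a distance whose increase by $\eta$ changes the cost by $\eta\mathbf g$, where $\mathbf g^{\mathsf T}\mathbf z=2x_{ia}+I$ is derivable for some integer $I$. The distances form a metric whenever $|\eta|\le1$.*

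**Proof** Add $n-N$ *anchors* $e$, each serving as both a facility and a location, and add the cells $(e,e)$ to the list. All pairs consisting of $e$ and an original element receive a new color $\chi_e$. Pairs of anchors receive one further color. Assign a different anchor $e_i$ to each original facility $i$. Mark the facility pair $\{i,e_i\}$, and mark the location pair $\{a,e_i\}$ for each original $a$ with $(i,a)$ unlisted.

A solution extends by $x_{ee}=1$, $y_{ee,e'e'}=1$, and $y_{ee,ia}=x_{ia}$. The original equations acquire only forbidden terms, so derivability is preserved.

Each unlisted cell now has a row in which every $y$ variable is a conflict:

| Unlisted cell | Row |
|---|---|
| $(i,a)$, both original | (2.2) with $j=e_i$ |
| $(i,e)$, $i$ original | (2.2) with $j$ original |
| $(e,a)$, $a$ original | (2.3) with $b$ original |
| $(e,e')$, $e\ne e'$ | (2.2) with $j$ original |

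Number the colors from 1 to at most $n+1$. Let $\chi,\chi'$ be the colors of $\{i,j\}$ and $\{a,b\}$, and let $\phi,\psi\in\{0,1\}$ indicate whether these pairs are marked. Define

$$f_{ij}=5\chi+\phi,\qquad d_{ab}=20(n+1)-5\chi'+\psi .$$

The distances are within a factor 2 of one another, even after one is changed by at most 1, so they form a metric.

Up to an integer function of $\{i,j\}$ and an integer function of $\{a,b\}$, the cost $2f_{ij}d_{ab}$ equals

$$\big(5(\chi-\chi')+\phi+\psi\big)^2-\phi-\psi. \tag{3.1}$$

This is at least 2 on conflicts and is zero otherwise. The sum of all $y$ variables with a given facility pair, or a given location pair, is a sum of $n+1$ rows of $\mathbf A$. Hence $\mathbf c$ differs from (3.1) by a polynomially bounded integer combination of rows.

Starting from (3.1), do the following for each unlisted cell. Subtract $1/4$ of its row in the table, and add $1/(8n)$ of each of its $n-1$ rows (2.2). Each conflict loses at most $1/2$. Each unlisted $x$ gains at least $1/8$, and the additions contribute at least $1/(8n)$ to each $y$ involving an unlisted cell. No variable outside $B$ is affected, and the rows used have zero right side. This proves (a).

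For (b), use the distance between $a$ and $e_i$. Discarding forbidden variables, and using $y_{ja,e_ie_i}=x_{ja}$ and (2.1), we derive

$$\mathbf g^{\mathsf T}\mathbf z=2\sum_{j\ \text{original}}f_{je_i}x_{ja}=10\chi_{e_i}+2x_{ia}.\qquad\square$$

The next pattern forces the assignment variables to be uniform. Here and later, we use the fact that a $2\times2$ matrix with all row and column sums equal has equal diagonal entries and equal off-diagonal entries.

**Lemma 3.2** *Let $q\ge8$ be a power of 2. Arrange $q$ facilities in one cycle and $q$ locations in two cycles, of lengths $3$ and $q-3$. Give adjacent pairs one color and all other pairs a second color. List every cell and mark nothing. This pattern has a solution, and $x_{jb}=1/q$ is derivable for every cell.*

**Proof** For a solution, take $x=1/q$. Take $y=1/(2q)$ when both pairs are adjacent, and $y=1/(q(q-3))$ when neither is.

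By (2.2)–(2.3), the four variables $y_{jb,(j\pm1)(b\pm1)}$ form a matrix with row and column sums $x_{jb}$. Therefore

$$y_{jb,(j+1)(b+1)}=y_{(j-1)(b-1),jb}.$$

A location cycle has odd length $q'$, so translation by $(1,1)$ is transitive on $\mathbb Z_q\times\mathbb Z_{q'}$. Thus $y_{jb,(j+1)(b+1)}$ is constant on this set. Using $(1,-1)$, so is $y_{jb,(j+1)(b-1)}$. Their sum $x_{jb}$ is independent of $j$, and (2.1) gives $x_{jb}=1/q$. □

## 4 A face with an exponentially small slope

Given $n\ge512$, let $V$ be the largest power of 2 with $16V\le n$, and let $p$ be the largest odd integer with $5(p+1)\le V$. Put

$$\ell=(p-1)(p^2-1).$$

Since $p-1\ge V/5-4\ge3V/40$ and $V>n/32$, we have $\ell\ge(n/500)^3$.

**Theorem 4.1** *There is a pattern of order $8V$ with two listed cells, whose variables we denote by $x_{\rm in}$ and $x_{\rm out}$, such that*

$$Vx_{\rm out}-\tfrac13=2^{-\ell}\left(Vx_{\rm in}-\tfrac13\right) \tag{4.1}$$

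*is derivable. Every value of $Vx_{\rm in}$ in $[\frac16,\frac12]$ occurs in a solution. One more pair can be marked so that a solution still exists and $Vx_{\rm in}=\frac12$ is also derivable.*

**Proof** The proof has six steps.

I. *Two labeled graphs*:
Let $q$ be $p$ or $p+1$. For each $u\in\mathbb Z_q$, take vertices $\alpha_u^\pm,\beta_u^\pm,\gamma_u^\pm,\zeta_u^\pm,\omega_u^+$ and form the following 4-cycles. Edges with the same ends are identified.

| Cycle | Vertices in order | Edge labels in order |
|---|---|---|
| $X_u$ | $\alpha_u^+,\ \alpha_u^-,\ \beta_u^+,\ \beta_u^-$ | 1, 4, 1, 4 |
| $T_u$ | $\beta_u^+,\ \beta_u^-,\ \gamma_u^+,\ \gamma_u^-$ | 1, 2, 1, 2 |
| $U_u$ | $\beta_u^+,\ \beta_u^-,\ \zeta_u^+,\ \zeta_u^-$ | 1, 3, 1, 3 |
| $S_u$ | $\beta_u^+,\ \gamma_u^-,\ \omega_u^+,\ \zeta_u^-$ | 2, 3, 2, 3 |
| $W_u$ | $\gamma_u^+,\ \gamma_u^-,\ \alpha_{u+1}^+,\ \alpha_{u+1}^-$ | 1, 5, 1, 5 |

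Let $\pi_u$ be the edge $\alpha_u^+\beta_u^-$. Add a parallel edge $\bar\pi_u$ with label 6, and let $D_u$ be the 2-cycle $\{\pi_u,\bar\pi_u\}$.

The graph is bipartite, with sides $+$ and $-$, and no label occurs twice at a vertex. Add vertices until each side has $V$ of them. Then complete each of the six labels to a perfect matching, allowing parallel edges. Call the result $\Gamma$ when $q=p$ and $\Gamma'$ when $q=p+1$. Primes denote objects in $\Gamma'$.

Each graph has $6V$ edges. Number the vertices on each side by $\mathbb Z_V$. In $\Gamma$, do this so that both ends of $\pi_u$ have number $u$, for $0\le u<p$.

II. *Arrays on the product*:
A *point* is a pair consisting of an edge of $\Gamma$ and an edge of $\Gamma'$. It is a *base point* if the two labels agree. A *line* is obtained by fixing one edge and letting the other range over the six edges at a vertex. Each line contains exactly one base point.

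For $0\le r<p(p+1)$, form the *box* $X^r=X_{r\bmod p}\times X'_{r\bmod(p+1)}$, a product of edge sets. Define $T^r,U^r,S^r,W^r$ in the same way, but omit $W^r$ for the last $r$. Also form the boxes $D^u=D_u\times D'_0$ for $0\le u<p$.

The two cycles defining a box alternate in the same two labels. Hence a line that meets a box meets it in exactly two points, one of which is a base point. Joining such pairs turns $D^u$ into a 4-cycle and each other box into a four-dimensional cube.

Call a point a *joint* if it lies in more than one box. By the table and the Chinese remainder theorem, all joints are base points, and there is exactly one for each of the following groups whose boxes are present:

$$\{X^r,T^r,U^r\},\quad\{T^r,S^r\},\quad\{U^r,S^r\},\quad\{T^r,W^r\},\quad\{W^r,X^{r+1}\}, \tag{4.2}$$

$$\{X^{u(p+1)},D^u\}. \tag{4.3}$$

The joint in (4.3) is $(\pi_u,\pi_0')$. Each $D^u$ has one joint, and each other box has at most three. Since the four-dimensional cube is 4-connected, every box remains connected when its joints are removed.

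Let $w$ be a real array on the points, with all line sums 1, that vanishes at nonbase points outside the boxes. A line through a base point $P$ contains one nonbase point from each box containing $P$, and none from any other box. If $P$ lies in a box and is not a joint, all its neighbors in that box therefore have value $1-w(P)$. By connectivity, $w$ has a constant value $t(Q)$ on the nonbase points of each box $Q$. At every base point,

$$w(P)=1-\sum_{Q\ni P}t(Q). \tag{4.4}$$

Conversely, any numbers $t(Q)$ define an array with line sums 1 in this way.

Let $\Lambda$ consist of all base points and all points of boxes, except the joints (4.2). Call $w$ *admissible* if it has line sums 1 and vanishes outside $\Lambda$. By (4.4), this requires the values $t$ to sum to 1 in each group (4.2). The solutions of these equations are

$$t(X^r)=\tfrac13+(-\tfrac12)^rs,\qquad t(T^r)=t(U^r)=\tfrac13+(-\tfrac12)^{r+1}s,\qquad t(S^r)=t(W^r)=1-t(T^r), \tag{4.5}$$

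with $s$ and $\theta_u=t(D^u)$ arbitrary. Denote the corresponding array by $w(s,\boldsymbol\theta)$.

We need two observations about the rows $\pi_u$ and $\bar\pi_u$. The boxes meeting them are $D^u$ and the boxes $X_u\times X'_v$ for all $v\in\mathbb Z_{p+1}$, and the rows contain no joint (4.2). Consequently:

(A) The positions belonging to $\Lambda$ in each of these two rows do not depend on $u$.

(B) In $w(0,\boldsymbol\theta)$, these two rows depend on $u$ and $\boldsymbol\theta$ only through $\theta_u$. Rows of edges outside the cycles $D_u$ do not depend on $\boldsymbol\theta$.

III. *The pattern*:
There are $6V$ *left* and $2V$ *right* facilities, and likewise for locations. The right facilities and the right locations are each indexed by $\mathbb Z_V\times\{+,-\}$. The left locations are the edges of $\Gamma'$. The left facilities are the edges of $\Gamma$ outside the cycles $D_u$, together with $p$ pairs $i_h,\bar\imath_h$, for $0\le h<p$.

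We use *layers* $k=0,\dots,p-2$. In layer $k$, the facilities $i_h,\bar\imath_h$ represent the edges $\pi_u,\bar\pi_u$ with $u=(k-h)\bmod p$. Every other left facility represents itself.

List all right cells, and list the left cells that represent points of $\Lambda$. By (A), this does not depend on the layer. Cells that mix left and right are unlisted.

Suppose that in layer $k$ a left facility $i$ represents an edge whose ends have numbers $\nu^+$ and $\nu^-$. Its *neighbors* in that layer are the right facilities $j^\pm=(\nu^\pm+k,\pm)$. The neighbors $b^\pm$ of a left location $a$ are defined by the same formula. Give color $k$ to the pairs $\{i,j^\pm\}$ and $\{a,b^\pm\}$.

No pair is colored twice. This is clear except for $i_h$ and $\bar\imath_h$. For these, the numbers $((k-h)\bmod p)+k$ lie in $[0,V)$, and they are distinct modulo $p$ because $p$ is odd.

All remaining left–right pairs receive one *residual* color, and all left–left pairs receive another color. The right–right pairs receive two further colors as in Lemma 3.2, with $q=2V$.

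Put $a_0=\pi_0'$. In layer $k$, mark the pair joining $a_0$ to its $+$ neighbor. For $h=k$ and $h=k+1$, mark the pair joining $i_h$ to its $+$ neighbor and the pair joining $\bar\imath_h$ to its $-$ neighbor. Finally, set

$$\xi_h=Vx_{\bar\imath_ha_0},\qquad x_{\rm in}=x_{\bar\imath_0a_0},\qquad x_{\rm out}=x_{\bar\imath_{p-1}a_0}.$$

IV. *Derivation of* (4.1):
By Lemma 3.2, $x_{jb}=1/(2V)$ on right cells. Fix a layer $k$. For a left cell $(i,a)$, the four variables $y_{ia,j^\pm b^\pm}$ have row and column sums $x_{ia}$. Hence we can write

$$y_{ia,j^+b^+}=y_{ia,j^-b^-}=\frac{w^+(i,a)}{2V},\qquad y_{ia,j^-b^+}=y_{ia,j^+b^-}=\frac{w^-(i,a)}{2V}, \tag{4.6}$$

where

$$w^+(i,a)+w^-(i,a)=2Vx_{ia}. \tag{4.7}$$

The rows (2.2)–(2.3) of color $k$ belonging to right cells say exactly that $w^+$ and $w^-$ have line sums 1. The cells with equal signs give the lines of $w^+$, and those with opposite signs give the lines of $w^-$. Both arrays are therefore admissible. Denote their box values by $t^\pm$.

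For $h\in\{k,k+1\}$, the marks impose

$$w^-(\bar\imath_h,a_0)=0,\qquad w^+(i_h,a_0)=0. \tag{4.8}$$

Let $u=(k-h)\bmod p$. The first equation and (4.7) give $t^+(D^u)=2\xi_h$. The second equation and (4.4) then give $t^+(X^{u(p+1)})=1-2\xi_h$. Since $u=0$ for $h=k$ and $u=p-1$ for $h=k+1$,

$$t^+(X^0)=1-2\xi_k,\qquad t^+(X^{p^2-1})=1-2\xi_{k+1}. \tag{4.9}$$

As $p^2-1$ is even, (4.5) yields

$$\xi_{k+1}-\tfrac13=2^{-(p^2-1)}\left(\xi_k-\tfrac13\right). \tag{4.10}$$

Composing the $p-1$ layers gives (4.1).

Nonnegativity was not used in this argument. Each relation $t(X^{r+1})=(1-t(X^r))/2$, and each equation in (4.9), combines polynomially many equations with polynomially bounded coefficients. Composing the relations multiplies them only by factors of bounded magnitude. Thus (4.1) is derivable.

V. *Existence of solutions*:
Choose $\xi_0\in[\frac16,\frac12]$ and define the other $\xi_h$ by (4.10). They lie in the same interval. Put $s_k=\frac23-2\xi_k\in[-\frac13,\frac13]$.

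In layer $k$, take $w^\pm=w(\pm s_k,\boldsymbol\theta^\pm)$, where, with $h=(k-u)\bmod p$,

$$(\theta_u^+,\theta_u^-)=\begin{cases}(2\xi_h,0)&\text{if }u=0\text{ or }u=p-1,\\(\xi_h,\xi_h)&\text{otherwise.}\end{cases}$$

All box values lie in $[0,1]$, so nonnegativity needs to be checked only at the joints (4.3).

- For $u=0$ and $u=p-1$, the value of $w^+$ is zero by (4.5) and (4.10). The value of $w^-$ is nonnegative because $\theta_u^-=0$. In particular, (4.8) holds.
- For the other $u$, both $t^\pm(X^{u(p+1)})$ and $\theta_u^\pm$ are at most $\frac12$.

The average of $w^+$ and $w^-$ is $w(0,\boldsymbol\theta)$ with $\theta_u=\xi_h$. By (B), formula (4.7) defines the same left assignment variables in every layer. They sum to $1/V$ on each line, so they form a doubly stochastic matrix. Set $x_{jb}=1/(2V)$ on right cells. Then (4.6) satisfies all rows whose color is a layer.

Three kinds of pairs remain. For right–right pairs, use Lemma 3.2. For left–left pairs, write the left assignment matrix as a convex combination of permutation matrices, and take the same combination of their product vectors $y$. These permutations use only listed cells.

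For the residual color, let $(i,a)$ be a left cell and $(j,b)$ a right cell, with $\{i,j\}$ and $\{a,b\}$ both residual. Set

$$y_{ia,jb}=\frac{x_{ia}}{2(V-p+1)}.$$

Each left element has $2(V-p+1)$ residual partners, so the rows of the left cells hold. For a right cell $(j,b)$ and a fixed $i$, the locations $a$ with $\{a,b\}$ not residual form $p-1$ disjoint lines, each of mass $1/V$. Hence

$$\sum_a y_{ia,jb}=\frac{1-(p-1)/V}{2(V-p+1)}=\frac1{2V}.$$

The sum over $i$ is computed in the same way. Setting all other variables to zero gives a solution.

VI. *The additional mark*:
In layer 0, mark the pair joining the facility $\alpha_0^+\alpha_0^-$ to its $+$ neighbor. This facility and $a_0$ form a nonbase point of $X^0$, so the one new condition is $t^+(X^0)=0$. By (4.9), it gives $\xi_0=\frac12$. The solution in step V with $\xi_0=\frac12$ satisfies it. □

## 5 Precision of the bound and of the subproblems

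**Theorem 5.1** *For every $n\ge512$, there is an instance of order $n$, with nonnegative integer flows and integer metric distances bounded by a polynomial in $n$, whose LP value has fractional part exactly $2^{-\ell}$.*

**Proof** Apply Lemma 3.1 to the pattern with the additional mark, and take the vector $\mathbf g$ associated with $x_{\rm out}$. By Theorem 4.1,

$$\mathbf g^{\mathsf T}\mathbf z=I+\frac{2+2^{-\ell}}{3V}$$

is derivable. Thus $\mathbf g=\mathbf A^{\mathsf T}\boldsymbol\lambda_1+\mathbf g_0$, where $\mathbf g_0$ is polynomially bounded and supported on $B$, and $\mathbf b^{\mathsf T}\boldsymbol\lambda_1$ equals the right side above.

By Lemma 3.1(a), some polynomially bounded positive integer $K$ satisfies $K\mathbf c_0+\mathbf g_0\ge\mathbf 0$. This vector is supported on $B$, and the pattern has a solution. Hence the optimal value for the cost $3V(K\mathbf c+\mathbf g)$ is

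$$3VK\,\mathbf b^{\mathsf T}\boldsymbol\lambda_0+3VI+2+2^{-\ell}.$$

This cost is obtained by adding $1/K$ to one distance and then multiplying all distances by $3VK$. □

For integer data, an LP lower bound is normally rounded up. In this instance, a dual feasible point yields the rounded LP bound only if its objective error is less than $2^{-\ell}$. By Proposition 2.1, an error below $4^{-m}$ always suffices.

The DASA subproblems in [6, Section 4] involve $\mathbf A_F\mathbf A_F^{\mathsf T}+\sigma\mathbf I$, where $F$ is the free set and $\sigma$ is the product of the two proximal parameters. For small $\sigma$, the scaled inverse of this matrix approximates the orthogonal projection $\mathbf P$ onto the null space of $\mathbf A_F^{\mathsf T}$. The next result shows how small $\sigma$ may have to be.

**Theorem 5.2** *For every $n\ge512$, there is a column set $F$ such that $\mathbf A_F\mathbf A_F^{\mathsf T}$ has a positive eigenvalue at most $2n4^{-\ell}$. Consequently,*

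$$\|\sigma(\mathbf A_F\mathbf A_F^{\mathsf T}+\sigma\mathbf I)^{-1}-\mathbf P\|\ge\tfrac12\quad\text{whenever }\sigma\ge2n4^{-\ell}.$$

**Proof** Use the extended pattern without the additional mark. Let $F$ contain all variables outside $B$ except $x_{\rm out}$. A scaled difference of two solutions gives a null vector $\mathbf h$ of $\mathbf A$ with $\mathbf h_B=\mathbf 0$, $h_{\rm in}=1$, and $h_{\rm out}=2^{-\ell}$. Thus $\|\mathbf A_F\mathbf h_F\|=2^{-\ell}\sqrt{2n}$.

Since (4.1) is derivable, every null vector of $\mathbf A_F$ vanishes in the coordinate $x_{\rm in}$. The distance from $\mathbf h_F$ to the null space is therefore at least 1, which gives the eigenvalue bound. The displayed norm equals $\sigma/(\sigma+\mu)$, where $\mu$ is the least positive eigenvalue. □

## 6 Proximal iterations

Write $\mathbf v=(\mathbf z,\boldsymbol\lambda)$ and $G_{\mathbf c}(\mathbf v)=(\mathbf c-\mathbf A^{\mathsf T}\boldsymbol\lambda,\ \mathbf{Az}-\mathbf b)$. Let $\mathbf H$ be symmetric positive definite, and put $|\mathbf v|^2=\mathbf v^{\mathsf T}\mathbf{Hv}$. The *proximal step* with shift $\hat{\mathbf v}$ and stepsize $\tau>0$ produces the unique $\mathbf v$ with $\mathbf z\ge\mathbf 0$ such that

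$$\big(\tau G_{\mathbf c}(\mathbf v)+\mathbf H(\mathbf v-\hat{\mathbf v})\big)^{\mathsf T}(\mathbf v'-\mathbf v)\ge0\quad\text{for all }\mathbf v'\text{ with }\mathbf z'\ge\mathbf 0. \tag{6.1}$$

When $\mathbf H=\tau\,\mathrm{diag}(\epsilon\mathbf I,\delta\mathbf I)$, this is the saddle point of the proximal Lagrangian in [6, (4.2)], which the DASA computes. PDHG with stepsize $1/(2\|\mathbf A\|)$ corresponds to $\tau=1$ and a matrix $\mathbf H$ with diagonal blocks $2\|\mathbf A\|\mathbf I$ and off-diagonal blocks $\mathbf A^{\mathsf T}$ and $\mathbf A$ (see [7]).

A *proximal iteration* starts at $\mathbf v_0$ and obtains $\mathbf v_k$ by a step of size $\tau_k$, with a shift $\hat{\mathbf v}_k$ that is a convex combination of $\mathbf v_0,\dots,\mathbf v_{k-1}$. The ordinary choice is $\hat{\mathbf v}_k=\mathbf v_{k-1}$. Other weights allow averaging and restarts.

Suppose that $\mathbf v$ and $\mathbf v'$ result from steps of the same size, with possibly different costs and shifts. Add their inequalities (6.1), and use the skew symmetry of the linear part of $G_{\mathbf c}$. Writing $\Delta$ for differences, we obtain

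$$|\Delta\mathbf v|^2+|\Delta\mathbf v-\Delta\hat{\mathbf v}|^2\le|\Delta\hat{\mathbf v}|^2-2\tau\,\Delta\mathbf c^{\mathsf T}\Delta\mathbf z. \tag{6.2}$$

Call an iterate *inaccurate* if its component $x_{\rm in}$ differs by at least $1/n$ from that of every optimal solution.

**Theorem 6.1** *Fix $\kappa\ge1$. For every $n\ge512$, there are two instances of order $n$, with metric distances and with entries and common denominator bounded by a polynomial depending only on $\kappa$, that have the following properties. Let the eigenvalues of $\mathbf H$ lie in $[n^{-\kappa},n^\kappa]$, and suppose that $\tau_1+\dots+\tau_k\le2^\ell$.*

(a) *If both instances are run with the same stepsizes, weights, and starting point, where $\|\mathbf v_0\|\le n^\kappa$, then $\mathbf v_k$ is inaccurate for at least one of them.*

(b) *For the first instance, there is a polynomially bounded starting point from which $\mathbf v_k$ is inaccurate for every choice of stepsizes and weights, including adaptive choices.*

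**Proof** We proceed in four steps.

I. *The instances*:
Apply Lemma 3.1 to the pattern without the additional mark, and take the vector $\mathbf g$ associated with $x_{\rm out}$. Let $\mathbf e$ be the unit vector of $x_{\rm in}$, and put $\rho=2^{1-\ell}$. By (4.1),

$$\mathbf g=\mathbf A^{\mathsf T}\boldsymbol\lambda_1+\mathbf g_0+\rho\mathbf e,$$

where $\boldsymbol\lambda_1$ and $\mathbf g_0$ are polynomially bounded and $\mathbf g_0$ is supported on $B$. Choose a polynomially bounded $K\ge1$ with $-K\mathbf c_0\le\mathbf g_0\le K\mathbf c_0$.

The two costs are $\mathbf c^\pm=\mathbf c\pm\eta\mathbf g$. Here $\eta\le1/(2K)$ is the reciprocal of an integer, to be chosen below.

II. *Their optimal solutions*:
On the feasible set, the objective is, up to a constant,

$$(\mathbf c_0\pm\eta\mathbf g_0)^{\mathsf T}\mathbf z\pm\eta\rho\,x_{\rm in}.$$

The first term is nonnegative and vanishes on solutions of the pattern. By Theorem 4.1, every optimum for $\mathbf c^+$ has $x_{\rm in}\le1/(6V)$, and every optimum for $\mathbf c^-$ has $x_{\rm in}\ge1/(2V)$.

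III. *The two runs stay close*:
Subtract $\boldsymbol\lambda_0\pm\eta\boldsymbol\lambda_1$ from the multipliers in the respective runs. The translated iterates $\mathbf v_j^\pm$ are proximal iterates for the costs $\mathbf c_0\pm\eta(\mathbf g_0+\rho\mathbf e)$.

Let $\bar{\mathbf z}$ solve the pattern with $\bar x_{\rm in}=1/(2V)$. The point $\bar{\mathbf v}=(\bar{\mathbf z},\mathbf 0)$ is fixed by every step with zero cost. Since $\mathbf c_0\pm\eta\mathbf g_0\ge\mathbf c_0/2$ and $\mathbf z_j^\pm\ge\mathbf 0$ for $j\ge1$, inequality (6.2) gives

$$|\mathbf v_j^\pm-\bar{\mathbf v}|^2\le|\hat{\mathbf v}_j^\pm-\bar{\mathbf v}|^2-\tau_j\mathbf c_0^{\mathsf T}\mathbf z_j^\pm\mp2\tau_j\eta\rho\,\mathbf e^{\mathsf T}(\mathbf z_j^\pm-\bar{\mathbf z}) \tag{6.3}$$

and

$$|\mathbf v_j^+-\mathbf v_j^-|^2\le|\hat{\mathbf v}_j^+-\hat{\mathbf v}_j^-|^2+4\tau_j\eta K\,\mathbf c_0^{\mathsf T}(\mathbf z_j^++\mathbf z_j^-)-4\tau_j\eta\rho\,\mathbf e^{\mathsf T}(\mathbf z_j^+-\mathbf z_j^-). \tag{6.4}$$

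Define

$$\Psi_j=|\mathbf v_j^+-\mathbf v_j^-|^2+4\eta K\left(|\mathbf v_j^+-\bar{\mathbf v}|^2+|\mathbf v_j^--\bar{\mathbf v}|^2\right).$$

When $4\eta K$ times both inequalities (6.3) are added to (6.4), the terms involving $\mathbf c_0$ cancel. The expression defining $\Psi_j$ is convex in the pair of iterates, and the two runs use the same weights. Therefore

$$\Psi_j\le\max_{i<j}\Psi_i+8\tau_j\eta\rho\,n^{\kappa/2}\sqrt{\Psi_j}.$$

Put $M=\max_{j\le k}\Psi_j$. Since $\rho\sum_j\tau_j\le2$, we have $M\le\Psi_0+16\eta n^{\kappa/2}\sqrt M$. Hence

$$\|\mathbf z_k^+-\mathbf z_k^-\|\le n^{\kappa/2}\sqrt M\le n^{\kappa/2}\sqrt{\Psi_0}+16\eta n^\kappa. \tag{6.5}$$

The translated starting points differ by $(\mathbf 0,2\eta\boldsymbol\lambda_1)$, so $\Psi_0$ is at most $\eta$ times a polynomial in $n$ depending only on $\kappa$. We can thus choose $1/\eta$, polynomially bounded, so that the right side of (6.5) is at most $1/(6V)$.

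By step II, the optimal values of $x_{\rm in}$ in the two instances are at least $1/(3V)$ apart. One of the two errors is therefore at least $1/(12V)>1/n$. This proves (a).

IV. *Adaptive steps*:
Start the run for $\mathbf c^+$ at $(\bar{\mathbf z},\boldsymbol\lambda_0)$. After translation, its Euclidean distance from $\bar{\mathbf v}$ is $\eta\|\boldsymbol\lambda_1\|$. Applying the argument of step III to (6.3) alone gives

$$\|\mathbf z_k-\bar{\mathbf z}\|\le\eta n^\kappa(\|\boldsymbol\lambda_1\|+4).$$

Choose $\eta$ so that this too is at most $1/(6V)$. Then $x_{\rm in}\ge1/(3V)$, and (b) follows from step II. □

In the notation of [6], take $\epsilon_j=1/\tau_j$, with $\delta_j/\epsilon_j$ a fixed number in $[n^{-\kappa},n^\kappa]$. A prescribed schedule that is accurate for both instances at step $k$ must satisfy $\sum_{j\le k}1/\epsilon_j>2^\ell$. It needs either exponentially many subproblems or an exponentially small regularization parameter.

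Small subproblem errors do not change this conclusion. By (6.2), a step is nonexpansive in its shift. Errors whose norms $|\cdot|$ sum to at most $n^{-1-\kappa/2}/2$ therefore change $x_{\rm in}$ by at most $1/(2n)$.

For fixed parameters, the lower bound has the correct exponent.

**Theorem 6.2** *Fix $\epsilon,\delta>0$. Take $\mathbf H=\mathrm{diag}(\epsilon\mathbf I,\delta\mathbf I)$, $\tau_k=1$, $\hat{\mathbf v}_k=\mathbf v_{k-1}$, and $\mathbf v_0=\mathbf 0$. Let $R_k$ be the distance, in the norm $|\cdot|$, from $\mathbf v_k$ to the set of optimal primal-dual pairs.*

(a) *If the entries and common denominator of $\mathbf c$ are bounded by a fixed polynomial in $n$, then $R_k\le2^{O(m)}/\sqrt k$.*

(b) *For a suitable such polynomial and all sufficiently large $n$, some instance with metric distances has $R_k\ge\sqrt\epsilon/n$ for all $k\le2^\ell$.*

**Proof** By (6.2), $R_k$ is nonincreasing. Part (b) follows from Theorem 6.1(a) with $\kappa=1$ and $k=2^\ell$.

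For (a), Proposition 2.1 and Cramer's rule give an optimal pair $\mathbf v^*$ with $|\mathbf v^*|\le2^{O(m)}$. By (6.2), $|\mathbf v_k|\le2|\mathbf v^*|$, the step lengths are nonincreasing, and their squares sum to at most $|\mathbf v^*|^2$. Thus $|\mathbf v_k-\mathbf v_{k-1}|\le2^{O(m)}/\sqrt k$.

By (6.1), the iterate $\mathbf v_k$ then violates the optimality conditions

$$\mathbf{Az}=\mathbf b,\qquad\mathbf z\ge\mathbf 0,\qquad\mathbf A^{\mathsf T}\boldsymbol\lambda\le\mathbf c,\qquad\mathbf c^{\mathsf T}\mathbf z-\mathbf b^{\mathsf T}\boldsymbol\lambda\le0$$

by at most $2^{O(m)}/\sqrt k$. For the last condition, note that the gap equals $-\mathbf v_k^{\mathsf T}\mathbf H(\mathbf v_k-\mathbf v_{k-1})$.

Clear the denominator in the last row. Expansion along that row and Proposition 2.1 show that all minors of the coefficient matrix are $2^{O(m)}$. We now use Hoffman's bound [9] in the following form (see [5]): for a feasible system of inequalities in $N$ unknowns, with an integer matrix whose minors are at most $L$ in magnitude, the Euclidean distance to the solution set is at most $NL$ times the norm of the violation. This proves (a). □

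To summarize, restricting the costs to products of symmetric flows and metric distances improves the general worst-case bounds only by a constant factor in the exponent. The examples are much larger than the test problems in [6], and their distances are not grid distances. They concern the exact LP value and the location of an optimal solution, and they do not rule out fast approximation of the value to a few digits. Whether such examples exist with the grid distances of the Nugent problems is not settled here.

## References

[1] W. P. Adams and T. A. Johnson, *Improved linear programming-based lower bounds for the quadratic assignment problem*, DIMACS Series in Discrete Mathematics and Theoretical Computer Science, **16** (1994), pp. 43–77.

[2] D. Applegate, O. Hinder, H. Lu, and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Mathematical Programming, **201** (2023), pp. 133–184.

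[3] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM Journal on Optimization, **17** (2006), pp. 806–821.

[4] M. Ding, R. Kyng, and P. Zhang, *Two-commodity flow is equivalent to linear programming under nearly-linear time reductions*, arXiv:2201.11587, 2022.

[5] O. Güler, A. J. Hoffman, and U. G. Rothblum, *Approximations to solutions to systems of linear inequalities*, SIAM Journal on Matrix Analysis and Applications, **16** (1995), pp. 688–696.

[6] W. W. Hager, *The dual active set algorithm and the iterative solution of linear programs*, Fields Institute Communications, **37** (2003).

[7] B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM Journal on Imaging Sciences, **5** (2012), pp. 119–149.

[8] O. Hinder, *Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs*, Operations Research Letters, **57** (2024).

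[9] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, **49** (1952), pp. 263–265.

[10] N. Linial and Z. Luria, *On the vertices of the d-dimensional Birkhoff polytope*, Discrete and Computational Geometry, **51** (2014), pp. 161–170.

[11] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM Journal on Control and Optimization, **22** (1984), pp. 277–293.

[12] D. Průša and T. Werner, *Universality of the local marginal polytope*, IEEE Transactions on Pattern Analysis and Machine Intelligence, **37** (2015), pp. 898–904.

[13] M. G. C. Resende, K. G. Ramakrishnan, and Z. Drezner, *Computing lower bounds for the quadratic assignment problem with an interior point algorithm for linear programming*, Operations Research, **43** (1995), pp. 781–791.

[14] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, **14** (1976), pp. 877–898.

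[15] A. A. Taranenko, *Enumeration and constructions of vertices of the polytope of polystochastic matrices*, arXiv:2502.09149, 2025.
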